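\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\epsilon}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Affinity Advantage in Stochastic Meritocracies:\\ The Size, Lifetime and Ownership of a Lead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inter-generational model of meritocratic selection of Pokharel, Sen, Das and Ziani, in which the leading group receives an affinity advantage $\eps$. Their main theorem shows that the expected dynamics of two equal groups converge to an unequal state. We extend it to any number of groups, arbitrary group sizes and rank-dependent advantages, with an exact equilibrium, an exact criterion for exclusion from college, and a geometric convergence rate. We then analyze the actual stochastic process on $n$ individuals, where no lead is permanent, and find two thresholds. A lead becomes persistent exactly when $\eps\gg n^{-1/2}$. We determine the exponential order of its lifetime for each fixed $\eps$, and its mean up to a factor $1+o(1)$ throughout $n^{-1/2}\ll\eps\ll1$. The second threshold, $n^{-1/3}$, decides who leads. In that range, two groups of unequal size each lead half of the time if $\eps\ll n^{-1/3}$, whereas the majority leads almost all of the time if $\eps\gg n^{-1/3}$. We compute the crossover explicitly. The majority prevails even though groups are compared per capita and selection is fair in every generation.
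\end{abstract}

\section{Introduction}\label{sec:intro}
A college that admits on merit also helps to produce the merit of the next generation. Pokharel, Sen, Das and Ziani \cite{PSDZ} capture this loop with two intrinsically identical groups, a fraction $\alpha$ of whose members attend college. A college place yields a high type with probability $p$. A rejected high type stays high with probability $q$. Rejected members of the group that is currently ahead get an extra chance $\eps$.

Their main result \cite[Theorem 4]{PSDZ} concerns the map that sends a state to its expected successor, for two equal groups, $q=0$ and $\alpha<1/2$. Its iterates converge to a fixed point at which the initial leader is still ahead. If $\eps\ge\tilde\eps=2\alpha(1-p)/(1-2\alpha)$, the other group is excluded from college. Below $\tilde\eps$, the theorem gives a lower bound on the gap, which is zero for small $\eps$.

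Three questions remain. How large is the gap, particularly with many groups? How long does a lead survive in a finite population, where the randomness that created it can also undo it? And if the lead keeps changing hands, do the groups at least take equal turns? The last two cannot be answered from the expected dynamics, in which a lead is never lost. We answer all three.

\paragraph{Paper Structure} After reviewing earlier work in Section~\ref{sec:background} and giving the model in Section~\ref{sec:model}, we proceed in three parts.
\begin{enumerate}[label=\alph*)]
\item Section~\ref{sub:fixed} solves the expected dynamics for any number of groups of any sizes, with $q\ge0$ and $0<\alpha<1$ (Theorem~\ref{thm:fixed}).
\item Section~\ref{sub:finite} treats a population of size $n$. It locates the persistence threshold at $\eps\asymp n^{-1/2}$ (Theorem~\ref{thm:emerge}) and determines the lifetime of a lead (Theorem~\ref{thm:life}).
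\item Section~\ref{sub:majority} computes the long-run share of generations in which each of two groups leads. The majority's share rises from $1/2$ to $1$ at $\eps\asymp n^{-1/3}$ (Theorem~\ref{thm:majority}).
\end{enumerate}
All proofs are in Appendix~\ref{app:proofs}.

\section{Background and related work}\label{sec:background}
The closest work is \cite{PSDZ}, from which we take the selection rule and the transitions. Its appendices examine $q>0$ numerically and assert, without a detailed proof, that the affinity results carry over to two unequal groups. Its finite-population theorems concern $\eps=0$. We know of no earlier theorem on the finite-population process with $\eps>0$.

\paragraph{Long-term Dynamics and Fairness.} Other models of selection across generations appear in \cite{MOS,HK,AAKRZ}. Bowles, Loury and Sethi \cite{BLS} show how network spillovers can amplify negligible differences between groups. Contraction is used in \cite{MOS} as a sufficient condition for reaching equality. Here we prove a contraction for each fixed ranking of the groups, and its fixed point is unequal. The resulting formulas resemble the equilibria of Kingman's selection--mutation model \cite{Kingman}.

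\paragraph{Equilibrium Selection by Noise.} Comparing escape rates to find the equilibrium that prevails is the idea behind stochastic stability \cite{KMR,Young}. Hwang, Naidu and Bowles \cite{HNB} use it to study group size in a coordination game, where a large \emph{subordinate} group helps an unequal convention persist. In the present model, size favors the larger group.

\paragraph{Exit Times.} Our argument for fixed $\eps$ follows the method of Freidlin and Wentzell \cite{FW}, developed in discrete time in \cite{Kifer,MS}; see \cite{HJ} for autoregressive examples. We give a direct proof because the noise degenerates when a group is excluded. Moderate-deviation exit times of continuous-time population models are studied on the logarithmic scale in \cite{Pardoux,Prodhomme}. That precision cannot detect the second threshold, since the two groups' lifetimes are logarithmically equivalent as $\eps\to0$. To go further we adapt the tilting argument of Bahadur and Ranga Rao \cite{BR} and the blocking method of extreme value theory \cite{LLR}.

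\section{Model}\label{sec:model}
There are $n$ individuals in $K\ge2$ groups. Group $i$ has $\lambda_in$ members, where the shares $\lambda_i>0$ are fixed and $n$ is such that these sizes are integers. The state $X(t)\in[0,1]^K$ lists the fraction of high types in each group in generation $t$. We write $m(x)=\sum_i\lambda_ix_i$. College has room for a fraction $\alpha\in(0,1)$ of the population.

\subsection*{Selection Rule}
A state $x$ is \emph{over-subscribed} if $m=m(x)\ge\alpha$ and \emph{under-subscribed} otherwise. The meritocratic, fair and efficient rule of \cite{PSDZ} admits high types at rate $h$ and low types at rate $l$ in every group, where
\[
(h,l)=\Big(\frac{\alpha}{m},\,0\Big)\ \text{ if } m\ge\alpha,\qquad (h,l)=\Big(1,\,\frac{\alpha-m}{1-m}\Big)\ \text{ if } m<\alpha .
\]
Group $i$ thus splits into three classes: admitted, rejected high and rejected low. Their proportions are the Lipschitz functions
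\[
w_{i1}=a_i=hx_i+l(1-x_i),\qquad w_{i2}=(1-h)x_i,\qquad w_{i3}=(1-l)(1-x_i).
\]
Class sizes must be integers. We allow any rounding that depends only on the state, preserves group sizes, and moves each class size $\lambda_inw_{ic}$ by at most $2$.

\subsection*{Type Transitions}
Fix a profile $1=g_1\ge\dots\ge g_K=0$. The group with the $k$-th largest fraction of high types receives the advantage $\eps_k=\eps g_k$. For example, $g=(1,0,\dots,0)$ rewards only the leader.

\begin{defn}[Hierarchy]
Call $(i,j)$ a \emph{ranked pair} if $g_i>g_j$. A \emph{hierarchy} is a set of states that, after relabeling the groups, has the form
\[
R=\{x\in[0,1]^K:\ x_i>x_j\text{ for every ranked pair }(i,j)\}.
\]
A state in no hierarchy is a \emph{tie}, and at a tie nobody receives an advantage.
\end{defn}

We use this labeling whenever one hierarchy is under discussion. From a state in $R$, the members of class $c$ in group $i$ become high types independently, with probabilities
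\[
p_{i1}=p,\qquad p_{i2}=q+\eps_i,\qquad p_{i3}=\eps_i .
\]
We assume $0\le q<p<1$ and $0<\eps\le\bar\eps$, where $q+\bar\eps<1$ and $\bar\eps g_2<p$. The last condition is automatic if only the leader is rewarded. The Affinity Advantage model of \cite{PSDZ} is the case $K=2$, $\lambda_1=\lambda_2=1/2$. Positive constants $c,C$ and those in $O(\cdot)$ may depend on $\alpha,p,q,\lambda,g,\bar\eps$, but not on $n$, $\eps$ or time.

\section{Main Results}\label{sec:results}
On $R$, the expected successor of $x$, ignoring rounding, is $\T(x)$, where $\T_i(x)=\sum_cw_{ic}(x)p_{ic}$. We measure distances by the norm
\[
\|y\|=\max_{I\subseteq\{1,\dots,K\}}\Big|\sum_{i\in I}\lambda_iy_i\Big|=\max\{m(y^+),m(y^-)\},
\]
where $y^\pm$ are the positive and negative parts of $y$. Let $x^\circ=(\alpha p,\dots,\alpha p)$ be the parity point, and put
\[
\gamma=\max(p,q+\eps),\quad \rho=\frac{p(1-\alpha)}{1-\alpha p},\quad v=\alpha p(1-p),\quad \kappa=\frac{(1-\alpha)^2(1+\rho)}{2v(1-\rho)} .
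\]

\subsection{Fixed Points}\label{sub:fixed}
A single number decides whether any group is excluded:
\[
S=\sum_i\frac{\lambda_i\eps_i}{1-p+\eps_i}.
\]

\begin{thm}\label{thm:fixed}
The map $\T$ sends $R$ into itself and has exactly one fixed point $x^*$ there. For every $x\in R$ we have $\|\T^t(x)-x^*\|\le\gamma^t\|x-x^*\|$. Moreover:
\begin{enumerate}[label=\alph*)]
\item If $S\ge\alpha$, then $x^*$ is over-subscribed and
\[
x_i^*=\frac{\eps_i}{1-q-h(p-q-\eps_i)},
\]
where $h\in(0,1]$ is the unique value for which these coordinates satisfy $h\,m(x^*)=\alpha$. Exactly the groups with $\eps_i=0$ are excluded from college.
\item If $S<\alpha$, then $x^*$ is under-subscribed and
\[
x_i^*=1-\frac{1-p}{1-r(p-\eps_i)},
\]
where $r\in(0,1)$ is the unique value for which these coordinates satisfy $r(1-m(x^*))=1-\alpha$. No group is excluded.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:two}
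For two equal groups and $\alpha<1/2$, put $\beta=(1-p)/(1-\alpha)$. Then
\[
x_1^*-x_2^*=\begin{cases}(1-\alpha)\,\eps\,\Big(1+\dfrac{2p-\eps}{\beta+\sqrt{\beta^2+\eps^2}}\Big),&\eps<\tilde\eps,\\[3mm]
\dfrac{2\alpha(p-q-\eps)+\eps}{1-q},&\eps\ge\tilde\eps.\end{cases}
\]
\end{cor}

The second line appears in \cite{PSDZ}, with a proof for $q=0$ and numerical support for $q>0$. The first replaces their lower bound by an equality. At $\alpha=0.3$, $p=0.9$ and $\eps=0.03$, that bound is $0$ and the gap is about $0.150$.

\begin{remark}
For $\eps<\tilde\eps$, the convergence argument in \cite{PSDZ} relies on $x_1+x_2$ decreasing. This can fail: with the parameters above, the sums along the orbit of $(0.54,0)$ begin $0.5400,\ 0.5532,\ 0.5540$. Their conclusion is correct, and our proof does not use monotonicity.
\end{remark}

\subsection{Finite Populations}\label{sub:finite}
The all-low state can be reached in one step from every state. Hence every hierarchy eventually ends, and $X(t)$ has a unique stationary law $\nu$. We first ask how large $\eps$ must be for a hierarchy to last at all.

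\begin{thm}\label{thm:emerge}
There are constants $t_0,c,C$ such that, from every initial state, including ties:
\begin{enumerate}[label=\alph*)]
\item For every $t\ge0$, the states $X(t_0),\dots,X(t_0+t)$ lie in a single hierarchy with probability at least $1-Cn^{-1/2}-C(t+1)e^{-cn\eps^2}$.
\item For every $M$ there is $c_M>0$ with the following property. If $n\eps^2\le M$, $n$ is large and $t\ge C\log n$, then $X(t)$ and $X(t+1)$ lie in a single hierarchy with probability at most $1-c_M$.
\end{enumerate}
\end{thm}

Above this threshold, the lifetime $\tau=\min\{t:X(t)\notin R\}$ is governed by the most likely run of luck that closes a gap. Let $\kl(u\|p)$ denote the relative entropy of Bernoulli$(u)$ with respect to Bernoulli$(p)$.

\begin{defn}[Barrier]
A \emph{control} is an array of success fractions $u_{ic}\in[0,1]$, with $u_{ic}=0$ whenever $p_{ic}=0$. Its outcome and cost at $x$ are
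\[
F_i(x,u)=\sum_cw_{ic}(x)u_{ic},\qquad I(x,u)=\sum_{i,c}\lambda_iw_{ic}(x)\kl(u_{ic}\|p_{ic}).
\]
A \emph{path} is a sequence $\varphi_t=F(\varphi_{t-1},u_t)$, with cost $\sum_tI(\varphi_{t-1},u_t)$. For a ranked pair, $V_{ij}$ is the infimum of the costs of finite paths from $x^*$ to $\{x_i\le x_j\}$. The \emph{barrier} of $R$ is $V=\min V_{ij}$.
\end{defn}

\begin{thm}\label{thm:life}
Let $X(0)\in R$, with all coordinates at most $\bar x=\frac12(1+\max(p,q+\bar\eps))$.
\begin{enumerate}[label=\alph*)]
\item For each fixed $\eps$ we have $0<V<\infty$. As $n\to\infty$, $n^{-1}\log\E\tau\to V$, and $n^{-1}\log\tau\to V$ in probability.
\item As $\eps\to0$,
\begin{equation}\label{eq:V}
V_{ij}=\kappa\,\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}\,(\eps_i-\eps_j)^2+O(\eps^3).
\end{equation}
\item Let $\eps\to0$ and $n\eps^2\to\infty$, with $\|X(0)-x^\circ\|\le M\eps$ for a fixed $M$. Put
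\[
\Gamma_{ij}=\frac{e^{-nV_{ij}}}{\sqrt{4\pi nV_{ij}}},\qquad\Gamma=\sum_{\text{ranked }(i,j)}\Gamma_{ij}.
\]
Then $\Gamma\tau$ converges in law to an exponential variable of mean $1$, and $\Gamma\,\E\tau\to1$.
\end{enumerate}
\end{thm}

The initial condition in c) covers states next to $x^*$. With probability tending to one, it also covers the state reached in one step from parity. For the two groups of size $N$ in \cite{PSDZ}, we obtain
\[
\E\tau=(1+o(1))\sqrt{2\pi\kappa N}\;\eps\;e^{\kappa N\eps^2/2}\qquad\text{when }N^{-1/2}\ll\eps\ll N^{-1/3}.
\]

\subsection{Who Leads in the Long Run}\label{sub:majority}
Now take two groups: a majority $A$ with share $\lambda>1/2$, and a minority $B$. The main term of \eqref{eq:V} is the same whichever group leads. The next term breaks this symmetry, and it always does so in the same direction. Define
\[
\psi=\frac2{1-p}+\frac1v\left(1+\frac{6p(1-\alpha)-2(1-2p)(1+\rho)^2}{3(1+\rho+\rho^2)}\right),\qquad
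\Psi=\kappa(1-\alpha)\lambda(1-\lambda)(2\lambda-1)\,\psi .
\]
Since $2(1+\rho)^2<3(1+\rho+\rho^2)$, we have $\Psi>0$ for all $\alpha$ and $p$.

\begin{thm}\label{thm:majority}
Let $V_A$ and $V_B$ be the barriers when $A$ and $B$ lead, respectively. Then $V_A-V_B=\Psi\eps^3+O(\eps^4)$ as $\eps\to0$. If $\eps\to0$, $n\eps^2\to\infty$ and $n\eps^3\to\zeta\in[0,\infty]$, the long-run fraction of generations in which the majority leads satisfies
\[
\nu(X_A>X_B)\longrightarrow\frac1{1+e^{-\Psi\zeta}} .
\]
\end{thm}

For $n^{-1/2}\ll\eps\ll n^{-1/3}$, leads are long but evenly shared. For $n^{-1/3}\ll\eps\ll1$, the minority leads in a vanishing fraction of generations. By Theorem~\ref{thm:life}a), for each sufficiently small fixed $\eps$ the majority's lead also outlasts the minority's by a factor exponential in $n$.

\section{Discussion and Conclusion}
The expected dynamics have one attracting fixed point for each hierarchy and give no reason to prefer one to another. The finite population behaves in three ways. Rankings turn over constantly when $n\eps^2$ is bounded. They persist when $n\eps^2$ is large. For two unequal groups and small $\eps$, one ranking dominates once $n\eps^3$ is large.

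\paragraph{Limitations.} For fixed $\eps$ we identify only the exponential order of the lifetime, through a variational formula. Theorem~\ref{thm:majority} covers two groups and small $\eps$; we do not determine the dominant hierarchy for large $\eps$ or for $K\ge3$. Its long-run shares emerge only after many changes of leader. As in \cite{PSDZ}, the advantage depends on rank and not on the size of the gap.

\paragraph{Impact.} One might hope that disparities created by chance average out over time when individuals are identical and each decision is fair. In this model, a difference in group sizes is enough to prevent that, even when the advantage tends to zero.

\begin{thebibliography}{99}\small
\bibitem{AAKRZ} K. Acharya, E. R. Arunachaleswaran, S. Kannan, A. Roth and J. Ziani. Wealth dynamics over generations: analysis and interventions. arXiv:2209.07375.
\bibitem{BR} R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.} 31, 1960.
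\bibitem{BLS} S. Bowles, G. C. Loury and R. Sethi. Group inequality. \emph{J. Eur. Econ. Assoc.} 12, 2014.
\bibitem{HK} H. Heidari and J. Kleinberg. Allocating opportunities in a dynamic model of intergenerational mobility. arXiv:2101.08451.
\bibitem{HJ} G. H\"ogn\"as and B. Jung. Exit times for some nonlinear autoregressive processes. arXiv:1912.08514.
\bibitem{HNB} S.-H. Hwang, S. Naidu and S. Bowles. Social conflict and the evolution of unequal conventions. \emph{J. Eur. Econ. Assoc.} 22, 2024.
\bibitem{KMR} M. Kandori, G. J. Mailath and R. Rob. Learning, mutation, and long run equilibria in games. \emph{Econometrica} 61, 1993.
\bibitem{Kifer} Y. Kifer. A discrete-time version of the Wentzell--Freidlin theory. \emph{Ann. Probab.} 18, 1990.
\bibitem{Kingman} J. F. C. Kingman. A simple model for the balance between selection and mutation. \emph{J. Appl. Probab.} 15, 1978.
\bibitem{LLR} M. R. Leadbetter, G. Lindgren and H. Rootz\'en. \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.
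\bibitem{MS} G. J. Morrow and S. Sawyer. Large deviation results for a class of Markov chains arising from population genetics. \emph{Ann. Probab.} 17, 1989.
\bibitem{MOS} H. Mozannar, M. I. Ohannessian and N. Srebro. From fair decision making to social equality. arXiv:1812.02952.
\bibitem{Pardoux} \'E. Pardoux. Moderate deviations and extinction of an epidemic. arXiv:1905.08986.
\bibitem{PSDZ} G. Pokharel, D. Sen, S. Das and J. Ziani. Fixed points and stochastic meritocracies: a long-term perspective. arXiv:2510.07478.
\bibitem{Prodhomme} A. Prodhomme. Strong Gaussian approximation of metastable density-dependent Markov chains on large time scales. arXiv:2010.06861.
\bibitem{FW} A. D. Wentzell and M. I. Freidlin. On small random perturbations of dynamical systems. \emph{Russian Math. Surveys} 25, 1970.
\bibitem{Young} H. P. Young. The evolution of conventions. \emph{Econometrica} 61, 1993.
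\end{thebibliography}

\appendix
\section{Proofs of Theoretical Results}\label{app:proofs}
We extend $\T$ to the whole cube by giving group $i$ the advantage $\eps_i$ in every state. The \emph{frozen chain} is the corresponding stochastic process. Started in $R$, it agrees with the true chain up to and including time $\tau$. We write $\T^\circ$ for the map with $\eps=0$, which fixes $x^\circ$.

\subsection{Proof of Theorem~\ref{thm:fixed} and Corollary~\ref{cor:two}}
We show that $\T$ is a contraction, then that it preserves $R$, and finally we solve for its fixed point.

\begin{lem}\label{lem:contract}
For $0\le\eps\le\bar\eps$ and all $x,x'\in[0,1]^K$, $\|\T(x)-\T(x')\|\le\gamma\|x-x'\|$.
\end{lem}
\begin{proof}
We use two properties of the norm.
\begin{enumerate}[label=(\roman*)]
\item If $z\ge0$ and $m(z)=1$, then $\|y-m(y)z\|\le\|y\|$. We may assume $m(y)\ge0$. The vector $y-m(y)z$ has mean zero, so its norm is the mass of its positive part, and that part is at most $y^+$.
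\item If $-c_-\le c_i\le c_+$ with $c_\pm\ge0$, then $\|(c_iy_i)_i\|\le(c_++c_-)\|y\|$. This follows from $(c_iy_i)^\pm\le c_+y_i^\pm+c_-y_i^\mp$.
\end{enumerate}
In the over-subscribed regime, with $h=\alpha/m\le1$,
\begin{equation}\label{eq:over}
\T_i(x)=\eps_i+qx_i+h(p-q-\eps_i)x_i,\qquad (D\T\,y)_i=qy_i+h(p-q-\eps_i)\Big(y_i-m(y)\frac{x_i}{m}\Big).
\end{equation}
By (i) and (ii), $D\T$ has norm at most $q+(p-q)+(\eps-p+q)^+=\gamma$. In the under-subscribed regime, with $r=1-l=(1-\alpha)/(1-m)<1$,
\begin{equation}\label{eq:under}
\T_i(x)=p-r(p-\eps_i)(1-x_i),\qquad (D\T\,y)_i=r(p-\eps_i)\Big(y_i-m(y)\frac{1-x_i}{1-m}\Big),
\end{equation}
so the norm is at most $p+(\eps-p)^+\le\gamma$. The map is continuous and both regimes are convex. Integrating along the segment from $x$ to $x'$, in at most two pieces, proves the lemma.
\end{proof}

Hence $\T$ has a unique fixed point $x^*$ in the cube, which attracts every orbit at rate $\gamma$.

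\paragraph{The hierarchy is preserved.} Since $\T_i=pa_i+q(1-h)x_i+\eps_i(1-a_i)$,
\begin{equation}\label{eq:order}
\T_i(x)-\T_j(x)=(\eps_i-\eps_j)(1-a_i)+\big[(p-\eps_j)(h-l)+q(1-h)\big](x_i-x_j).
\end{equation}
For a ranked pair, $\eps_j\le\eps_2<p$, so the bracket is positive. Also $1-a_i\ge(1-\alpha)(1-x_i)$. Thus $\T(R)\subseteq R$, and $x^*$ lies in the closure of $R$. Since $x_i^*\le\gamma<1$, applying \eqref{eq:order} at $x^*$ gives $x^*\in R$.

\paragraph{The fixed point.} If $x^*$ is over-subscribed, \eqref{eq:over} gives the formula in a), with
\[
\sum_i\frac{\lambda_i\eps_i\,h}{1-q-h(p-q-\eps_i)}=\alpha .
\]
The left side increases strictly from $0$ to $S$ as $h$ runs over $[0,1]$. So the root is unique and $S\ge\alpha$. If $x^*$ is under-subscribed, \eqref{eq:under} gives the formula in b), with $r<1$ and
\[
\sum_i\frac{\lambda_i(1-p)\,r}{1-r(p-\eps_i)}=1-\alpha .
\]
The left side increases strictly from $0$ to $1-S$ on $[0,1]$. So the root is unique and $S<\alpha$. The value of $S$ therefore determines the regime. The claims on exclusion follow from $a_i=hx_i^*$ in a) and $a_i\ge l>0$ in b).

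\paragraph{Two equal groups.} Here $S\ge\alpha$ is equivalent to $\eps\ge\tilde\eps$. In that case $x_2^*=0$ and $hx_1^*=2\alpha$, and \eqref{eq:over} gives $x_1^*$. Otherwise put $y=1/r-p>0$. The equation for $r$ becomes $\beta(2y+\eps)=2y(y+\eps)$, so $2y+\eps=\beta+\sqrt{\beta^2+\eps^2}$. Finally,
\[
x_1^*-x_2^*=\frac{(1-p)(y+p)\eps}{y(y+\eps)}=(1-\alpha)\eps\,\frac{2y+2p}{2y+\eps},
\]
which is the stated formula. \qed

\subsection{Stochastic Setting: Preliminaries}
Put $\ip yz=\sum_i\lambda_iy_iz_i$ and $|y|=\ip yy^{1/2}$, so that $\|y\|\le|y|\le C\|y\|$. Gradients refer to this inner product. Let $\mathcal F_t$ be the history up to time $t$, and let $\xi_t=X(t)-\E[X(t)\mid\mathcal F_{t-1}]$.

We use the Berry--Esseen theorem in the following form. If independent variables each lie within $\delta$ of their means and their sum has variance $\sigma^2$, then its distribution function is uniformly within $C\delta/\sigma$ of the normal one with the same mean and variance.

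\begin{lem}\label{lem:conc}
Suppose that individuals' types at time $t$ are independent given $\mathcal F_{t-1}$, and that $\|\E[X(t)\mid\mathcal F_{t-1}]-\mathcal S_t(X(t-1))\|\le\delta$. Here each $\mathcal S_t$ is a deterministic self-map of the cube with Lipschitz constant at most $\mu<1$. If $\varphi_t=\mathcal S_t(\varphi_{t-1})$, then
\[
\|X(t)-\varphi_t\|\le\mu^t\|X(0)-\varphi_0\|+\frac{\delta}{1-\mu}+\frac{Y_t}{\sqrt n},\qquad \E e^{cY_t^2}\le2,
\]
where $c$ may depend on $\mu$.
\end{lem}
\begin{proof}
Iterating the one-step bound gives the first inequality with $Y_t=\sqrt n\sum_{k=1}^t\mu^{t-k}\|\xi_k\|$. Hoeffding's inequality gives $\E e^{cn\|\xi_k\|^2}\le2$. Jensen's inequality with weights proportional to $\mu^{t-k}$ then gives the bound on $Y_t$.
\end{proof}

Taking $\mathcal S_t=\T^\circ$, both the true and the frozen chain satisfy
\begin{equation}\label{eq:near}
\|X(t)-x^\circ\|\le p^t\|X(0)-x^\circ\|+C_0(\eps+1/n)+Y_t/\sqrt n .
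\end{equation}

\subsection{Proof of Theorem~\ref{thm:emerge}}
\paragraph{Hierarchies are rarely left.} If $x\in R$ and $\max_ix_i\le\bar x$, then \eqref{eq:order} gives $\T_i(x)-\T_j(x)\ge c\eps$ for every ranked pair. By Hoeffding's inequality, the next state is outside $R$ with probability at most $Ce^{-cn\eps^2}$. The rounding error $O(1/n)$ is harmless, since this bound is trivial for bounded $n\eps^2$. All success probabilities are at most $2\bar x-1<\bar x$, so $\PP[\max_iX_i(t)>\bar x]\le Ce^{-cn}$ for $t\ge1$. Therefore
\begin{equation}\label{eq:step}
\PP[X(t)\text{ is in a hierarchy that does not contain }X(t+1)]\le Ce^{-cn\eps^2}
\end{equation}
for $t\ge1$, and also for $t=0$ if $\max_iX_i(0)\le\bar x$.

\paragraph{Ties break.} If $X(1),\dots,X(t_0)$ are all ties, the process agrees over these times with the chain with $\eps=0$ started from $X(1)$. Apply \eqref{eq:near} to that chain, with $t_0$ a large constant. With probability $1-Ce^{-cn}$, its state at time $t_0-1$ is so close to $x^\circ$ that every group has at least $cn$ admitted members. A binomial variable with at least $cn$ trials and parameter $p$ has atoms of size $O(n^{-1/2})$. So two coordinates agree at time $t_0$ with probability $O(n^{-1/2})$. A state with distinct coordinates lies in a hierarchy, and a union bound with \eqref{eq:step} proves a).

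\paragraph{Below the threshold.} Let $n\eps^2\le M$ and $t\ge C\log n$. By \eqref{eq:near}, $\|X(t)-x^\circ\|\le C_M/\sqrt n$ with probability at least $1/2$. If such a state lies in a hierarchy, choose a ranked pair. The next gap between its groups has conditional mean $O_M(n^{-1/2})$ and variance at least $c/n$. By Berry--Esseen, it is nonpositive with probability bounded below for large $n$. This proves b). \qed

\subsection{Proof of Theorem~\ref{thm:life}a)}
We use the frozen chain, and constants in this subsection may depend on $\eps$. The functions $F$ and $I$ are continuous on a compact set, and Lipschitz in $x$ uniformly in $u$. Pinsker's inequality $\kl(u\|p)\ge2(u-p)^2$ gives
\begin{equation}\label{eq:pinsker}
|F(x,u)-\T(x)|^2\le I(x,u)/2 .
\end{equation}
By Lemma~\ref{lem:contract}, a path from $x^*$ of cost $W$ stays within $\sqrt{W/2}/(1-\gamma)$ of $x^*$. Since $R$ is relatively open, $V>0$. The control $u=0$ shows that $V<\infty$.

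\begin{lem}\label{lem:anystart}
Let $W_H$ be the least cost of an $H$-step path that starts anywhere and ends outside $R$. Then $W_H\uparrow V$.
\end{lem}
\begin{proof}
Deleting initial steps does not increase cost, and waiting at $x^*$ is free. So $W_H$ increases to some $W\le V$. By compactness and a diagonal argument, there is a path $(\varphi_t)_{t\le0}$ of cost at most $W$ with $\varphi_0\notin R$. Its step costs tend to zero as $t\to-\infty$, so $\varphi_t\to x^*$ by \eqref{eq:pinsker} and contraction. It suffices to show that, for very negative $t$, we can reach $\varphi_t$ from $x^*$ at arbitrarily small cost.

If $a_i(x^*)>0$, a small change in $u_{i1}$ moves coordinate $i$ in either direction at small cost. This settles the case $S<\alpha$. If $S\ge\alpha$, it leaves only the groups with $\eps_i=0$, for which $x_i^*=0$.

If $S>\alpha$, then $m(x^*)>\alpha$, so $\varphi_t$ is over-subscribed for all sufficiently negative $t$. In that regime $F_i(x,u)\le x_i$ when $\eps_i=0$. These coordinates are thus nonincreasing in $t$ and tend to $0$ at $-\infty$. Hence they equal $0$ and need no adjustment.

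If $S=\alpha$, first lower coordinate $1$ by a small $\eta>0$. The new state has $0<l=O(\eta)$. For sufficiently negative $t$, set $u_{i1}=\varphi_{t,i}/l\in[0,1]$ in the groups with $\eps_i=0$, and adjust the other groups as before. These two steps reach $\varphi_t$ at cost $O(\eta)$.
\end{proof}

We use the standard bounds
\begin{equation}\label{eq:types}
(k+1)^{-1}e^{-k\kl(j/k\|z)}\le\PP[\mathrm{Bin}(k,z)=j]\le e^{-k\kl(j/k\|z)} .
\end{equation}
Fix $0<\delta<V$.

\paragraph{Lower bound.} Choose $H$ with $W_H>V-\delta/4$. The success counts of all classes over $H$ generations have at most $(n+1)^{3KH}$ possible values. Each defines controls, namely the observed success fractions, with $u_{ic}=p_{ic}$ for empty classes. The path with these controls stays within $O_H(1/n)$ of the realized states. If the latter end outside $R$, compactness shows that the path costs at least $W_H-o(1)$.

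By \eqref{eq:types}, $\PP[X(t)\notin R]\le e^{-n(V-\delta/2)}$ for large $n$ and all $t\ge H$. Using \eqref{eq:step} for the first $H$ steps, we get $\PP[\tau\le e^{n(V-\delta)}]\to0$.

\paragraph{Upper bound.} Take a path from $x^*$ of cost less than $V+\delta$ that ends with $x_i\le x_j$ for a ranked pair. If its final $x_i$ is positive, shrink the last controls of group $i$ slightly, so that $x_i<x_j$. If it is zero, set all those controls to zero, which changes neither cost nor endpoint.

Precede these controls by a large fixed number of steps with $u_{ic}=p_{ic}$. By contraction and continuity, from every initial state the resulting path costs less than $V+2\delta$. It ends either with $x_j-x_i$ bounded below, or with no successes in group $i$.

Now require each class, of actual size $k$, to have $\lfloor ku_{ic}\rfloor$ successes at each step. By \eqref{eq:types}, for large $n$ this has probability at least $e^{-n(V+3\delta)}$, and it puts the chain outside $R$. Repeating the attempt gives $\E\tau\le C_\delta e^{n(V+3\delta)}$. Together with Markov's inequality and the lower bound, this proves a). \qed

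\subsection{Proof of Theorem~\ref{thm:life}b)}
From now on $\eps$ is small, so $\gamma=p$, and we put $\mu=(1+p)/2$. Let $Py=y-m(y)\mathbf 1$, an orthogonal projection. By \eqref{eq:under}, $D\T^\circ(x^\circ)=\rho P$, and $\rho<p$.

For a ranked pair, define $d$ by $\ip dx=x_i-x_j$. Then $Pd=d$ and $|d|^2=1/\lambda_i+1/\lambda_j$. Put
\[
\Delta=\ip d{x^*},\qquad\sigma^2=\frac{v|d|^2}{1-\rho^2}.
\]
Contraction gives $x^*=x^\circ+O(\eps)$. Expanding $x^*=\T(x^*)$ at $x^\circ$ then gives
\begin{equation}\label{eq:Delta}
\Delta=\frac{(1-\alpha)(\eps_i-\eps_j)}{1-\rho}+O(\eps^2).
\end{equation}
Define
\[
\Lambda(x,\theta)=\sum_{k,c}\lambda_kw_{kc}(x)\log\big(1-p_{kc}+p_{kc}e^{\theta_k}\big).
\]
This function is smooth in $(x,\theta,\eps)$ near $(x^\circ,0,0)$. At that point its Hessian in $\theta$ is $v$ times the identity. Also $\nabla_\theta\Lambda(x,0)=\T(x)$. So for $x,y$ near $x^\circ$, the equation $y=\nabla_\theta\Lambda(x,\theta)$ has a smooth solution $\theta(x,y)=O(|y-\T(x)|)$.

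We have $\kl(u\|z)\ge\theta u-\log(1-z+ze^\theta)$, with equality at $u=ze^\theta/(1-z+ze^\theta)$. Hence the least cost of a step from $x$ to $y$ is $L(x,y)=\ip\theta y-\Lambda(x,\theta)$ at $\theta=\theta(x,y)$. It follows that $\nabla_yL=\theta$ and $\nabla_xL=-\nabla_x\Lambda$.

\begin{lem}\label{lem:path}
Let $(\varphi_t)_{t=0}^H$ be a cheapest $H$-step path from $x^*$ to $\{\ip dx\le0\}$. Let $V^H$ be its cost, and put $\theta_t=\theta(\varphi_{t-1},\varphi_t)$. Then, for some $s>0$,
\begin{equation}\label{eq:EL}
\theta_t=\nabla_x\Lambda(\varphi_t,\theta_{t+1})\quad(1\le t<H),\qquad\theta_H=-sd,\qquad\ip d{\varphi_H}=0 .
\end{equation}
Uniformly in $0\le k<H$,
\begin{gather}
\theta_{H-k}=-s\rho^kd+O(\eps^2\mu^k),\qquad s\sigma^2(1-\rho^{2H})=\Delta+O(\eps^2),\label{eq:theta}\\
\varphi_{H-k}=x^*-sv\rho^k\,\frac{1-\rho^{2(H-k)}}{1-\rho^2}\,d+O(\eps^2).\label{eq:phi}
\end{gather}
Finally, $0\le V^H-V_{ij}\le C\eps^2\mu^{2H}$ and $V_{ij}=\Delta^2/(2\sigma^2)+O(\eps^3)$.
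\end{lem}
\begin{proof}
A minimizer exists by compactness. Since waiting at $x^*$ is free, $V^H$ decreases to $V_{ij}$, and $V^H\le L(x^*,x^\circ)\le C\eps^2$. By \eqref{eq:pinsker} and contraction, $\varphi_t=x^*+O(\eps)$ and $\theta_t=O(\eps)$ for all $t$. The path therefore lies where $L$ is smooth.

The first-order conditions give the first two equations of \eqref{eq:EL}, with $s\ge0$. If $s=0$, all $\theta_t$ vanish and the path stays at $x^*$, which is impossible. So $s>0$ and the constraint is active.

We have $\nabla_x\Lambda(\varphi_t,\theta_{t+1})=\rho P\theta_{t+1}+O(\eps|\theta_{t+1}|)$. Thus $|\theta_{H-k}|\le C\eps(\rho+C\eps)^k$, and summing the errors gives the first part of \eqref{eq:theta}. Next,
\[
\varphi_t-x^*=\rho P(\varphi_{t-1}-x^*)+v\theta_t+O(\eps^2).
\]
Iterating gives \eqref{eq:phi}. Pairing its case $k=0$ with $d$ gives the second part of \eqref{eq:theta}. Each step costs $\frac v2|\theta_t|^2(1+O(\eps))$, so $V^H=\frac12s^2\sigma^2(1-\rho^{2H})+O(\eps^3)$. Letting $H\to\infty$ gives the expansion of $V_{ij}$.

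Since $|\varphi_t-\T(\varphi_{t-1})|\le C|\theta_t|$, contraction also gives $|\varphi_{H-k}-x^*|\le C\eps\mu^k$. Take a minimizer of any length $H'>H$, and replace its first $H'-H+1$ steps by one step from $x^*$. That step costs at most $C\eps^2\mu^{2H}$, so $V^H\le V^{H'}+C\eps^2\mu^{2H}$. Let $H'\to\infty$.
\end{proof}

Substituting \eqref{eq:Delta} into $\Delta^2/(2\sigma^2)$ proves \eqref{eq:V}. \qed

\subsection{Proof of Theorem~\ref{thm:life}c)}
We use the frozen chain and proceed in three steps.
\begin{enumerate}
\item We compute the probability that one ranked pair is out of order at one time (Lemma~\ref{lem:one}).
\item We show that two such violations are much less likely than one (Lemma~\ref{lem:two}).
\item We divide time into blocks to obtain the exponential law and the mean.
\end{enumerate}
Put $G=\lceil n\eps^2\rceil$, so that $G\asymp nV\to\infty$. Let $\G=\{x:\|x-x^\circ\|\le M'\eps\}$. By \eqref{eq:near}, we can fix $M'\ge4(M+2C_0+1)$ so large that, for large $n$,
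\begin{equation}\label{eq:good}
\PP[X(t)\notin\G]\le2e^{-2nV}\qquad\text{if }X(0)\in\G\text{ and }t\ge G .
\end{equation}
Constants may now depend on $M'$.

\begin{lem}\label{lem:one}
Uniformly over $X(0)\in\G$ and $H\ge G$, we have $\PP[X_i(H)\le X_j(H)]=(1+o(1))\Gamma_{ij}$. The same holds with strict inequality.
\end{lem}
\begin{proof}
It suffices to argue along an arbitrary sequence of initial states and horizons. Take $\varphi,\theta,s$ from Lemma~\ref{lem:path}.

\emph{Change of measure.} Under $\Q$, multiply the odds of success in group $k$ at time $t$ by $e^{\theta_{t,k}}$. Up to rounding, the new mean map is $\nabla_\theta\Lambda(\cdot,\theta_t)$. It sends $\varphi_{t-1}$ to $\varphi_t$ and has Lipschitz constant at most $p+C\eps\le\mu$. By Lemma~\ref{lem:conc}, $Z_t=\sqrt n(X(t)-\varphi_t)$ satisfies
\begin{equation}\label{eq:Z}
|Z_t|\le C\big(\mu^t\sqrt G+1+Y_t\big),\qquad\E_\Q e^{cY_t^2}\le2 .
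\end{equation}
The likelihood ratio is
\[
\log\frac{d\PP}{d\Q}=-n\sum_{t=1}^H\big[\ip{\theta_t}{X(t)}-\Lambda(X(t-1),\theta_t)\big]+O\Big(\sum_t|\theta_t|\Big),
\]
where the error comes from rounding and is $\mathcal F_{H-1}$-measurable.

Expand $\Lambda(\cdot,\theta_t)$ to first order at $\varphi_{t-1}$. The remainder is $O(|\theta_t||Z_{t-1}|^2/n)$ on the whole cube, because the $w_{kc}$ are bounded and are smooth near $x^\circ$. By \eqref{eq:EL}, the linear terms telescope. With $D_t=\ip d{Z_t}$, we obtain
\[
\frac{d\PP}{d\Q}=\exp\big(-nV^H+s\sqrt n\,D_H+\mathcal E\big),\qquad
|\mathcal E|\le C\sqrt n\,|\theta_1||Z_0|+C\sum_t|\theta_t|\big(1+|Z_{t-1}|^2\big),
\]
where $\mathcal E$ is $\mathcal F_{H-1}$-measurable. By \eqref{eq:theta} and \eqref{eq:Z},
\[
|\mathcal E|\le CG\mu^H+C\eps\sum_t\mu^{H-t}\big(1+Y_{t-1}^2\big).
\]
The first term tends to zero. By Jensen's inequality, the last sum has a uniformly bounded exponential moment of some fixed positive order. Hence $e^{\mathcal E}\to1$ in $L^2(\Q)$. Since $\ip d{\varphi_H}=0$, the required probability is
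\begin{equation}\label{eq:tilt}
e^{-nV^H}\,\E_\Q\big[e^{\mathcal E}\Phi\big],\qquad\Phi=\E_\Q\big[e^{s\sqrt nD_H}\mathbf 1\{D_H\le0\}\mid\mathcal F_{H-1}\big].
\end{equation}

\emph{The last generation.} Outside an event of $\Q$-probability $O(e^{-cn})$, the state $X(H-1)$ is in a small fixed neighborhood of $x^\circ$. There, $D_H$ is conditionally a constant plus a sum of independent terms of size $O(n^{-1/2})$, with total variance at least $c$. Let $f$ be the normal density with the same conditional mean and variance. Both $f$ and $f'$ are uniformly bounded.

The integrand defining $\Phi$ has total variation $2$, with either weak or strict inequality. Since $s\asymp\eps$, Berry--Esseen gives
\[
s\sqrt n\,\Phi=s\sqrt n\int_{-\infty}^0e^{s\sqrt n\,y}f(y)\,dy+O(s)=f(0)+O\big(G^{-1/2}+\eps\big).
\]
The exceptional event contributes negligibly to \eqref{eq:tilt}, by Cauchy--Schwarz and $\Phi\le1$.

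\emph{Earlier generations.} Fix $k$. By \eqref{eq:Z}, the variables $Z_{H-k},\dots,Z_H$ are tight, with asymptotic bounds independent of $k$. For $H-k<t\le H$, linearization gives
\[
D_t=\rho D_{t-1}+\sqrt n\ip d{\xi_t}+o_\Q(1),
\]
where $\xi_t$ is now centered under $\Q$. The conditional variances of the noise terms tend in probability to $v|d|^2$. By Berry--Esseen applied successively, these $k$ terms converge jointly to independent $\mathcal N(0,v|d|^2)$ variables.

Letting $k\to\infty$, the conditional mean of $D_H$ converges in law to $\mathcal N(0,\rho^2\sigma^2)$, while its conditional variance tends to $v|d|^2$. Since $\rho^2\sigma^2+v|d|^2=\sigma^2$, the expectation of $f(0)$ off the exceptional event tends to $1/(\sigma\sqrt{2\pi})$. Thus \eqref{eq:tilt} equals
\[
(1+o(1))\frac{e^{-nV^H}}{\sqrt{2\pi ns^2\sigma^2}} .
\]
Lemma~\ref{lem:path} gives $s^2\sigma^2=(2+o(1))V_{ij}$ and $n(V^H-V_{ij})\le CG\mu^{2G}\to0$.
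\end{proof}

\begin{lem}\label{lem:two}
There is $c_1\in(0,1)$ with the following property for large $n$. If $X(0)\in\G$, $t,t'\ge G$, and $d,d'$ correspond to ranked pairs with $(d,t)\ne(d',t')$, then
\[
\PP\big[\ip d{X(t)}\le0,\ \ip{d'}{X(t')}\le0\big]\le Ce^{-(1+c_1)nV}.
\]
\end{lem}
\begin{proof}
Let $U_k=X(k)-x^*$. On the whole cube, $U_k=\rho PU_{k-1}+\xi_k+O(\eps^2+|U_{k-1}|^2)$. Put
\[
\omega_k=\rho^{t-k}\mathbf 1_{k\le t},\quad\omega_k'=\rho^{t'-k}\mathbf 1_{k\le t'},\quad y_k=\frac{\omega_kd}\sigma+\frac{\omega'_kd'}{\sigma'},\quad J=\sum_{k\ge1}(\omega_k+\omega_k')|U_{k-1}|^2,
\]
where $\sigma'$ is defined from $d'$. By Lemma~\ref{lem:conc} and Jensen's inequality, a large constant $C_1$ satisfies $\PP[J>C_1\eps^2]\le2e^{-2nV}$.

Suppose that $J\le C_1\eps^2$ and both violations occur. Iterating the recursion, and using $\Delta/\sigma=\sqrt{2V_{ij}}+O(\eps^2)$ for each pair, gives
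\begin{equation}\label{eq:both}
\sum_{k\ge1}\ip{y_k}{\xi_k}=\frac{\ip d{U_t}}\sigma+\frac{\ip{d'}{U_{t'}}}{\sigma'}+o(\eps)\le-(2-o(1))\sqrt{2V}.
\end{equation}
Summing geometric series,
\[
v\sum_{k\ge1}|y_k|^2\le2+2\rho^{|t-t'|}\frac{\ip d{d'}}{|d||d'|}\le2(1+\chi)
\]
for a constant $\chi\in(0,1)$, because distinct ranked pairs give non-parallel vectors.

Take $\eta=\sqrt{2V}/(1+\chi)=O(\eps)$. Expanding the Bernoulli cumulant functions gives
\[
\log\E\big[e^{-n\eta\ip{y_k}{\xi_k}}\mid\mathcal F_{k-1}\big]\le n\eta^2|y_k|^2\big(v/2+C\eps+C|U_{k-1}|\big).
\]
On $\{J\le C_1\eps^2\}$, Cauchy--Schwarz shows that the right sides sum to at most $n\eta^2(1+\chi+C\eps)$. Apply Markov's inequality to the associated exponential supermartingale. The probability that \eqref{eq:both} holds and $J\le C_1\eps^2$ is at most $\exp\big(-(2-o(1))nV/(1+\chi)\big)$. Since $2/(1+\chi)>1$, the lemma follows.
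\end{proof}

\paragraph{The exponential law.} Let $b=\lceil e^{c_1nV/2}\rceil$. Then $G/b\to0$ and $b\Gamma\to0$. The two lemmas and Bonferroni's inequalities give, uniformly over $X(0)\in\G$,
\begin{equation}\label{eq:block}
\PP[X(t)\notin R\text{ for some }G<t\le b]=(1+o(1))\,b\Gamma .
\end{equation}
Call block $k\ge0$ \emph{bad} if $X(t)\notin R$ for some $t\in(kb+G,(k+1)b]$, or if $X((k+1)b)\notin\G$. Given any history with no earlier bad block, block $k$ is bad with probability $(1+o(1))b\Gamma$, by \eqref{eq:good} and \eqref{eq:block}. So $b\Gamma$ times the index of the first bad block converges to an exponential variable of mean $1$.

Fix $y>0$ and consider the blocks up to time $y/\Gamma$. By \eqref{eq:good}, with probability $1-o(1)$ all their endpoints are in $\G$. A violation in $(0,G]$ has probability at most $CGe^{-cn\eps^2}\to0$, by \eqref{eq:step}. A violation in any later omitted interval $(kb,kb+G]$ has total probability $O(yG/b)\to0$, by Lemma~\ref{lem:one}. Outside these events, if either the exit or a bad block occurs in this time range, then $\tau$ lies in the first bad block. Hence $\Gamma\tau$ has the same limit law.

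\paragraph{The mean.} Let $\delta_j=\|X(jb)-x^\circ\|$. By \eqref{eq:near},
\[
\delta_{j+1}\le\delta_j/2+2C_0\eps+Y_j'/\sqrt n,\qquad\E[e^{Y'_j}\mid\mathcal F_{jb}]\le C .
\]
Thus $\sum_{j<k}\delta_j\le2M\eps+4kC_0\eps+2\sum_{j<k}Y_j'/\sqrt n$. If at least half of the first $k$ blocks start outside $\G$, our choice of $M'$ forces $\sum_{j<k}Y_j'\ge k\eps\sqrt n$. This has probability at most $(Ce^{-\eps\sqrt n})^k\le e^{-k}$.

Otherwise, at least $k/2$ blocks start in $\G$. By \eqref{eq:block}, each such block contains a violation with conditional probability at least $b\Gamma/2$. Hence
\[
\PP[\tau>kb]\le e^{-k}+(1-b\Gamma/2)^{k/2}\qquad\text{for all }k\ge1.
\]
So $\Gamma\tau$ is uniformly integrable, and $\Gamma\,\E\tau\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:majority}}
We first expand the barrier to third order, and then pass from lifetimes to the stationary law.

\paragraph{Reduction to an explicit path.} Let the leader, group $1$, have an arbitrary share $\lambda\in(0,1)$. Put
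\[
\ell=\lambda(1-\lambda)=|d|^{-2},\qquad\hat\eps=(1-\alpha)\eps,\qquad s_0=\frac{\ell(1+\rho)\hat\eps}v,\qquad V_0=\kappa\ell\eps^2 .
\]
The cost $V^H$ is the value of $\sum_t[\ip{\theta_t}{\varphi_t}-\Lambda(\varphi_{t-1},\theta_t)]$ at the pair $(\varphi,\theta)$ of Lemma~\ref{lem:path}. By \eqref{eq:EL} and the definition of $\theta_t$, this expression is stationary under all variations that preserve $\varphi_0=x^*$ and $\ip d{\varphi_H}=0$.

Take $H$ with $\rho^H\le\eps$. For $k<H$, replace $\theta_{H-k}$ and $\varphi_{H-k}$ by
\[
\hat\theta_k=-s_0\rho^kd,\qquad\hat\varphi_k=x^*-\Delta\ell\rho^kd .
\]
This preserves both constraints. By \eqref{eq:Delta}, \eqref{eq:theta} and \eqref{eq:phi}, the two changes are $O(\eps^2\mu^k)$ and $O(\eps^2)$, respectively. The second derivatives of $\Lambda$ are bounded, and $\nabla_x^2\Lambda=O(|\theta|)$. So the value changes by $O(\eps^4)$, uniformly in $H$. Letting $H\to\infty$,
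\begin{equation}\label{eq:explicit}
V=\sum_{k\ge0}\big[\ip{\hat\theta_k}{\hat\varphi_k}-\Lambda(\hat\varphi_{k+1},\hat\theta_k)\big]+O(\eps^4).
\end{equation}
For $x=x^\circ+O(\eps)$ and $\theta=O(\eps)$, we have
\[
\Lambda(x,\theta)=\ip\theta{\T(x)}+\frac12\sum_i\lambda_iv_i(x)\theta_i^2+\frac{v(1-2p)}6\sum_i\lambda_i\theta_i^3+O(\eps^2|\theta|^2),
\]
where $v_1=p(1-p)a_1+\hat\eps$ and $v_2=p(1-p)a_2$. We evaluate the three contributions to \eqref{eq:explicit} in turn.

\paragraph{The mean term.} Every $\hat\varphi_k$ has population mean $m^*=m(x^*)=\alpha p+\lambda\hat\eps+O(\eps^2)$, and its gap is $\Delta(1-\rho^k)$. Put $r=(1-\alpha)/(1-m^*)$. At a state with mean $m^*$ and gap $D$,
\[
a_1=\alpha+(1-\lambda)rD,\qquad a_2=\alpha-\lambda rD,\qquad\ip d{\T(x)}=\hat\eps+\rho_*D,
\]
where
\[
\rho_*=r\big(p-(1-\lambda)\eps\big)=\rho+\frac{\lambda(1+\rho)-1}{1-\alpha p}\,\hat\eps+O(\eps^2).
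\]
In particular, $\Delta=\hat\eps/(1-\rho_*)$. Using $(1-\rho)(1-\alpha p)=1-p$ and $s_0\hat\eps=2(1-\rho)V_0$,
\[
\sum_k\ip{\hat\theta_k}{\hat\varphi_k-\T(\hat\varphi_{k+1})}=\frac{s_0\hat\eps\,(1-\rho\rho_*)}{(1-\rho_*)(1-\rho^2)}
=2V_0\Big[1+\frac{\hat\eps}{1-p}\Big(\lambda-\frac1{1+\rho}\Big)\Big]+O(\eps^4).
\]

\paragraph{The variance term.} Here $d=(1/\lambda,-1/(1-\lambda))$, and $p(1-p)r\Delta=p(1-\alpha)\hat\eps+O(\eps^2)$. Up to $O(\eps^4)$, the quadratic terms of $\Lambda$ therefore sum to
\begin{multline*}
\sum_k\frac{s_0^2\rho^{2k}}{2\ell}\Big[v+(1-\lambda)\hat\eps-(2\lambda-1)p(1-\alpha)\hat\eps\,(1-\rho^{k+1})\Big]\\
=V_0\Big[1+\frac{\hat\eps}v\Big(1-\lambda-\frac{(2\lambda-1)p(1-\alpha)}{1+\rho+\rho^2}\Big)\Big],
\end{multline*}
where we used $s_0^2/(2\ell)=V_0(1-\rho^2)/v$.

\paragraph{The skewness term.} The cubic terms of $\Lambda$ sum to
\[
\frac{v(1-2p)(2\lambda-1)s_0^3}{6\ell^2(1-\rho^3)}=V_0\,\frac{\hat\eps}v\cdot\frac{(2\lambda-1)(1-2p)(1+\rho)^2}{3(1+\rho+\rho^2)} .
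\]
Subtracting the last two contributions from the first gives
\[
\frac V{V_0}=1+\hat\eps\left[\frac2{1-p}\Big(\lambda-\frac1{1+\rho}\Big)-\frac{1-\lambda}v+(2\lambda-1)\frac{3p(1-\alpha)-(1-2p)(1+\rho)^2}{3v(1+\rho+\rho^2)}\right]+O(\eps^2).
\]
The factor $V_0$ is unchanged under $\lambda\mapsto1-\lambda$. Taking the difference of the two expansions,
\[
V_A-V_B=V_0\,\hat\eps\,(2\lambda-1)\psi+O(\eps^4)=\Psi\eps^3+O(\eps^4).
\]

\paragraph{The stationary law.} Let $\Gamma_A,\Gamma_B$ be the rates in Theorem~\ref{thm:life}c) for the two hierarchies, and let $\Gamma_+=\Gamma_A+\Gamma_B$. Since $V_A/V_B\to1$,
\[
\frac{\Gamma_A}{\Gamma_B}=(1+o(1))\,e^{-\Psi n\eps^3(1+O(\eps))},\qquad\text{so}\qquad\frac{\Gamma_B}{\Gamma_+}\to z:=\frac1{1+e^{-\Psi\zeta}} .
\]
Start the true chain from $\nu$, and pass to a subsequence along which $\nu(X_A>X_B)$ converges to some $z'$. Letting $t\to\infty$ in \eqref{eq:near} shows that $\nu(\G^c)=o(\Gamma_+)$ if $M'$ is large. So with probability $1-o(1)$ the chain stays in $\G$ up to time $1/\Gamma_+$. From any state in $\G$, the next state is a tie with probability $O(n^{-1/2})$. Hence ties have $\nu$-probability $o(1)$.

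Consider a lead that begins in $\G$. By \eqref{eq:step}, it ends within $G$ steps with probability $o(1)$. Subtracting the two versions of Lemma~\ref{lem:one}, the frozen chain is tied at any given later time with probability $o(\Gamma_+)$. So the lead ends in a tie within $1/\Gamma_+$ steps with probability $o(1)$. Any other ending passes the lead directly to the other group.

Theorem~\ref{thm:life}c) holds along every admissible sequence of initial states, so it holds uniformly over them; we apply it with $M'$ in place of $M$. By the strong Markov property at successive changes of leader, the identity of the leader at time $\lfloor y/\Gamma_+\rfloor$, $0\le y\le1$, converges to a two-state Markov process. That process jumps from $A$ to $B$ at rate $1-z$, and from $B$ to $A$ at rate $z$. Started in $A$ with probability $z'$, it is in $A$ at time $1$ with probability $z+(z'-z)e^{-1}$. By stationarity this equals $z'$, so $z'=z$. \qed

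\end{document}
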